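# On Sub-Gaussian Estimators of Pairwise Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medians of $U$-statistics estimate a pairwise mean $\mathbb E[h(X_1,X_2)]$ with an error made of two rates (Laforgue et al., 2019). At confidence $1-\delta$, the second rate is $\sqrt{\log(1/\delta)}$ times larger than the variance of the $U$-statistic would suggest. We ask whether any estimator can remove this factor. One would expect not, since degenerate $U$-statistics have chi-square limits. We show that it can be removed, and determine exactly when. If the $L_q$ and $L_2$ norms of the degenerate part of $h$ are comparable, sub-Gaussian estimators exist for all kernels if and only if $\log(1/\delta)=O(n^{(q-2)/(2q-2)})$. Our estimator is the value of a zero-sum game on the kernel matrix. It requires no knowledge of the distribution, tolerates outliers, and has a minimax optimal version computable in polynomial time. For kernels of degree three, sub-Gaussian estimation is impossible even with binary data.

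## 1. Introduction

Laforgue et al. (2019) extended the Median-of-Means method to parameters $\theta=\mathbb E[h(X_1,X_2)]$, such as the risks used in ranking and metric learning. Write $L=\log(1/\delta)$, and let $\sigma_1^2,\sigma_2^2$ be the variances of the two Hoeffding components of $h$. Their medians of $U$-statistics, over disjoint blocks (MoU) or random blocks (MoRU), have with probability $1-\delta$ an error of order

$$\sigma_1\sqrt{L/n}+\sigma_2\,L/n. \tag{1}$$

For ordinary means, Median-of-Means is *sub-Gaussian*: up to a constant, it deviates like a normal variable with the variance of the sample mean (Devroye et al., 2016). For pairs, the sample mean is replaced by the $U$-statistic $U_n$, and the corresponding benchmark is

$$\sqrt{\operatorname{Var}(U_n)\,L}\ \asymp\ \sigma_1\sqrt{L/n}+\sigma_2\sqrt L/n. \tag{2}$$

The two expressions differ when $h$ is degenerate or nearly so, as happens for kernel discrepancies between close distributions. Can any estimator achieve (2)?

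The literature points to a negative answer. A term linear in $L$, weighted by an operator norm, appears in the inequalities of Hanson & Wright (1971) and Giné et al. (2000). It is needed for $U_n$ even when $h$ is bounded. Robust methods have aimed at recovering this order under heavy tails, which Joly & Lugosi (2016) did for degenerate kernels. Later work covers matrix-valued kernels (Minsker & Wei, 2020), outliers (Laforgue et al., 2021) and incomplete $U$-statistics (Hieu & Ledent, 2026). We know of no general bound that goes below $L/n$ for a fixed degenerate kernel.

We show that $L/n$ is not a barrier. For every fixed degenerate kernel with finite variance, our estimator has error $o(L/n)$ as $L\to\infty$ and $L/n\to0$. If the degenerate part of $h$ has $L_q$ norm $M_q$, the error is at most of the order of (2) plus $M_q(L/n)^{3/2-1/q}$. Matching lower bounds give the minimax rate and the exact range of confidence levels in which (2) is attainable.

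Section 2 sets up notation. Section 3 presents the estimators and the results, and Section 4 works out two examples. The proofs follow the conclusion, with auxiliary lemmas established in the Appendix.

## 2. Background and Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $u\circ v$ for the entrywise product, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for Euclidean and Hilbert norms. Throughout, $n\ge3$, $\delta\le1/20$ and $L\le n$. Estimators may depend on $\delta$.

### 2.1. Pairwise Means

Let $X_1,\dots,X_n$ be i.i.d. with law $F$, and let $h$ be symmetric and square integrable. Its Hoeffding decomposition is

$$h(x,y)=\theta+h_1(x)+h_1(y)+h_2(x,y),\qquad h_1(x)=\mathbb E[h(x,X_1)]-\theta.$$

Set $\sigma_1=\|h_1\|_{L_2}$, $\sigma_2=\|h_2\|_{L_2}$ and $M_q=\|h_2\|_{L_q}$ for $q\in[2,\infty]$. The kernel is *degenerate* if $\sigma_1=0$. The average $U_n$ of $h$ over all pairs satisfies

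$$\operatorname{Var}(U_n)=\frac{4\sigma_1^2}{n}+\frac{2\sigma_2^2}{n(n-1)}.$$

Define the operator $Tf=\mathbb E[h_2(\cdot,X_1)f(X_1)]$ on $L_2(F)$, and let $\lambda\le\sigma_2$ be its norm. For bounded $h$, Bernstein's inequality and that of Giné et al. (2000) give, with probability $1-\delta$,

$$|U_n-\theta|\le C\Big(\sqrt{\operatorname{Var}(U_n)L}+(\|h_1\|_\infty+\lambda)\frac Ln+M_\infty\Big(\frac Ln\Big)^{3/2}\Big). \tag{3}$$

### 2.2. The Influence of Rare Events

Our bounds replace $\lambda$ by a quantity that depends only on rare events:

$$\rho(\varepsilon)=\sup\big\{\|Tw\|:\ 0\le w\le1,\ \mathbb E[w(X_1)]\le\varepsilon\big\}.$$

Up to normalization, this is the *resilience* (Steinhardt et al., 2018) of the random function $Z=h_2(X_1,\cdot)\in L_2(F)$. Since $\|Tw\|\le\lambda\|w\|$ and $\|Tw\|\le\mathbb E[w(X_1)\|Z\|]$, Hölder's inequality gives

$$\rho(\varepsilon)\le\min\big\{\lambda\sqrt\varepsilon,\ M_q\,\varepsilon^{1-1/q}\big\}. \tag{4}$$

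For every $t>0$ we also have $\rho(\varepsilon)\le t\varepsilon+(\varepsilon\,\mathbb E[\|Z\|^2\,\mathbb I\{\|Z\|>t\}])^{1/2}$. Finite variance alone therefore implies $\rho(\varepsilon)=o(\sqrt\varepsilon)$ as $\varepsilon\to0$. Finally, $\rho(t\varepsilon)\le t\rho(\varepsilon)$ for $t\ge1$.

## 3. Theoretical Results

### 3.1. A Game on the Kernel Matrix

Let $m=\lfloor n/2\rfloor$ and $Y_j=X_{m+j}$. For weights $u,v\in\mathbb R_+^m$, set

$$U(u,v)=\frac{\sum_{i,j\le m}u_iv_j\,h(X_i,Y_j)}{\sum_{i,j\le m}u_iv_j}.$$

Let $\ell=\lceil\log(40/\delta)\rceil$ and $k=C_0\ell$, where the universal constant $C_0$ is fixed in the proof. We assume $k\le m/144$, which holds when $L\le cn$. The sets of *tilts* and *deletions* are

$$\mathcal T_k=\{a\in[0,2]^m:\|a-\mathbf 1\|^2\le k\},\qquad \mathcal D_k=\{b\in[0,1]^m:\|b-\mathbf 1\|_1\le k\}.$$

One player tilts rows and deletes columns. The other tilts columns and deletes rows. The estimator is

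$$\hat\theta=\max_{(a,b)\in\mathcal T_k\times\mathcal D_k}\ \min_{(a',b')\in\mathcal T_k\times\mathcal D_k}U(a\circ b',\,b\circ a').$$

**Theorem 1.** *Let $L\le cn$. With probability at least $1-\delta$,*

$$|\hat\theta-\theta|\le C\Big(\sqrt{\operatorname{Var}(U_n)\,L}+\sqrt{L/n}\ \rho(L/n)\Big).$$

*This remains true if an adversary who sees the sample replaces up to $L$ observations.*

By (4), this bound is never worse in order than (1) or (3). As $\rho(\varepsilon)=o(\sqrt\varepsilon)$, it also gives the $o(L/n)$ rate announced above.

The mechanism is as follows. The term $\lambda L/n$ is the product of two fluctuations of size $\sqrt{L/n}$, one from the rows and one from the columns. A tilt is large enough to cancel one of them. The opponent can restore it only through deletions, whose effect is measured by $\rho$. Each player thus has a strategy that keeps the payoff close to $\theta$. These strategies depend on $F$, but the estimator only needs them to exist.

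**Remark 1 (Related constructions).** Deletions play the role of trimming (Lugosi & Mendelson, 2021), and $\mathcal T_k$ is a Euclidean likelihood ball (Owen, 2001). Min-max estimators appear in Lecué & Lerasle (2020), and averages across two half-samples in Kim & Ramdas (2024). For the square of a mean, our estimator acts like thresholding, a classical device for quadratic functionals (see Cai & Low, 2005).

### 3.2. A Polynomial-Time Version

Let $\mathcal A$ be the set of matrices $A\in[0,2]^{m\times m}$ of the form

$$A_{ij}=a_i-\beta_j+\Gamma_{ij},\qquad a\in\mathcal T_k,\quad \mathbf 1-\beta\in\mathcal D_k,\quad \|\Gamma_{\cdot j}\|\le\sqrt k\,\beta_j\ \text{ for all }j.$$

This set is convex and compact. It contains every product $ab^\top$ with $(a,b)\in\mathcal T_k\times\mathcal D_k$: take $\beta=\mathbf 1-b$ and $\Gamma_{ij}=(1-a_i)\beta_j$. Define

$$\tilde\theta=\max_{A\in\mathcal A}\ \min_{A'\in\mathcal A}\ \frac{\sum_{i,j}A_{ij}A'_{ji}\,h(X_i,Y_j)}{\sum_{i,j}A_{ij}A'_{ji}}.$$

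**Theorem 2.** *Let $L\le cn$. With probability at least $1-\delta$, even if up to $L$ observations are replaced,*

$$|\tilde\theta-\theta|\le C\Big(\sqrt{\operatorname{Var}(U_n)\,L}+\inf_{q\in[2,\infty]}M_q\,(L/n)^{3/2-1/q}\Big).$$

*Moreover, $\tilde\theta$ can be computed to within $2^{-p}\max_{i,j}|h(X_i,Y_j)|$ in time polynomial in $n$ and $p$.*

For bounded kernels, this is (3) with its middle term removed.

### 3.3. Optimality and the Sub-Gaussian Range

**Theorem 3.** *Let $q\in[2,\infty]$, $s_1>0$ and $0<s_2\le M$. There is a symmetric kernel on a finite set with the following property. For every estimator, there is a law with $\sigma_1\le s_1$, $\sigma_2\le s_2$ and $M_q\le M$ under which, with probability greater than $\delta$, the error is at least*

$$c\Big(s_1\sqrt{\frac Ln}+s_2\frac{\sqrt L}n+\min\Big\{s_2\frac Ln,\ M\Big(\frac Ln\Big)^{3/2-1/q}\Big\}\Big).$$

Since $M_2=\sigma_2$, the single estimator $\tilde\theta$ attains this rate for all $(s_1,s_2,M,q)$. The case $q=2$ shows that (1) is the best bound that can be written in terms of the two variances alone.

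We can now answer the opening question. Let $C^*(n,\delta,q,\kappa)$ be the infimum of the numbers $D$ such that, for every symmetric kernel, some estimator $\check\theta$ satisfies

$$\mathbb P\Big\{|\check\theta-\theta|>D\sqrt{\operatorname{Var}(U_n)L}\Big\}\le\delta$$

under every law for which $h$ is square integrable and $M_q\le\kappa\sigma_2$.

**Corollary 1.** *For $q\in[2,\infty]$, $\kappa\ge2$ and $L\le cn$,*

$$C^*(n,\delta,q,\kappa)\asymp1+\sqrt L\,\min\big\{1,\ \kappa(L/n)^{1/2-1/q}\big\}.$$

*For fixed $q$ and $\kappa$, this stays bounded if and only if $L=O(n^{(q-2)/(2q-2)})$.*

The sub-Gaussian range thus extends to $L\asymp n^{1/3}$ for $q=4$ and to $L\asymp n^{1/2}$ for $q=\infty$. For $q=2$ it contains only bounded $L$.

### 3.4. Discussion and Higher Degrees

The bound (1) has analogues in every degree. Sub-Gaussian estimation, in contrast, stops at degree two.

**Proposition 1.** *There are a symmetric kernel $h:\{-1,1\}^3\to[-2,2]$ and two laws on $\{-1,1\}$ such that, under one of them, any given estimator of $\mathbb E[h(X_1,X_2,X_3)]$ has error at least*

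$$c\sqrt L\cdot\sqrt{\operatorname{Var}(U_n)L}$$

*with probability greater than $\delta$. Here $U_n$ is the $U$-statistic of degree three. Under both laws, each Hoeffding component has supremum norm at most six times its $L_2$ norm.*

**Remark 2 (Confidence intervals).** Our results concern point estimation. For $h(x,y)=xy$, signs with mean $0$ and signs with mean $c\sqrt{L/n}$ cannot be told apart at confidence $1-\delta$. Their parameters differ by order $L/n$, so confidence intervals still need that width. The benchmark (2), however, allows an error of $L/n$ under the second law. A sub-Gaussian estimator resolves the ambiguity in favor of the law with smaller variance.

## 4. Illustrative Examples

**Random signs.** Let $h(x,y)=xy$ and let $F$ be uniform on $\{-1,1\}$. Then $\theta=\sigma_1=0$ and $\sigma_2=M_\infty=1$. The second rate in (1) is a real feature of medians of $U$-statistics.

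**Proposition 2.** *There is a universal $B_0$ such that the following holds. Take any number of subsets of the sample, of a common size $B\ge B_0$, chosen independently of the data. With probability greater than $\delta$, the median of their $U$-statistics has absolute value at least $cL/n$. If $B\le400n/L$, this probability is at least $1/10$.*

This covers MoU, MoRU and $U_n$ itself. At $L=\sqrt n$, their error at confidence $1-\delta$ is at least of order $n^{-1/2}$, while that of $\tilde\theta$ is $O(n^{-3/4})$.

**Gaussian quadratic forms.** Let $h(x,y)=x^\top Qy$ with $Q$ symmetric, and let $F=\mathcal N(\mu,\Sigma)$ with both parameters unknown. Put $S=\Sigma^{1/2}Q\Sigma^{1/2}$. For $\|f\|\le1$, the variable $Tf(X_1)$ is centered normal with standard deviation at most $\lambda=\|S\|_{\rm op}$. Hence $\rho(\varepsilon)\le C\lambda\varepsilon\sqrt{\log(1/\varepsilon)}$ for $\varepsilon\le1/2$, and Theorem 1 gives an error of order

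$$\|\Sigma^{1/2}Q\mu\|\sqrt{\frac Ln}+\|S\|_{\rm F}\frac{\sqrt L}n+\|S\|_{\rm op}\Big(\frac Ln\Big)^{3/2}\sqrt{\log\frac nL}.$$

The Hanson–Wright term $\|S\|_{\rm op}L/n$ has been multiplied by $\sqrt{(L/n)\log(n/L)}$, in any dimension.

## 5. Conclusion

Sub-Gaussian estimation is possible under finite variance in degree one, possible up to a sharp moment-dependent confidence level in degree two, and impossible in degree three. We have not optimized the constants or tested the estimators numerically. Two questions remain open: whether the bound of Theorem 1 can be attained in polynomial time, and whether the sub-Gaussian range is wider for positive semidefinite kernels.

## Technical Proofs

Set $\varepsilon=\ell/m\asymp L/n$. Call a subset of $\{1,\dots,m\}$ *large* if it omits at most $C_1\ell$ indices, where $C_1\ge3$ is a universal constant. The following lemmas are proved in the Appendix. In the last two, $Z,Z_1,\dots,Z_m$ are i.i.d. and centered in a separable Hilbert space.

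**Lemma 1.** *Let $W_1,\dots,W_m\ge0$ be i.i.d. with mean at most $\mu$. With probability at least $1-e^{-\ell}$, some large set $I$ satisfies $\sum_{i\in I}W_i\le3m\mu$.*

**Lemma 2 (Stability).** *Suppose that $\|\operatorname{Cov}(Z)\|_{\rm op}\le1$ and $\mathbb E\|Z\|^2\le\ell$. With probability at least $1-3e^{-\ell}$, there is a large set such that every $w\in[0,2]^m$ supported in it satisfies*

$$\Big\|\sum_iw_iZ_i\Big\|\le C\sqrt m\,\big(\sqrt\ell+\|w-\mathbf 1\|\big).$$

**Lemma 3 (Balancing).** *Let $R>0$ satisfy*

$$\mathbb E\|Z\|^2\le R^2\ell^2/m,\qquad\sup_{\|f\|\le1}\mathbb E\big(|\langle f,Z\rangle|-R\big)_+\le R\varepsilon. \tag{5}$$

*With probability at least $1-3e^{-\ell}$, there is a large set $I_0$ with the following property. Every $I\subset I_0$ with $\#I^c\le5C_1\ell$ supports some $a\in[0,2]^m$ such that $\|a-\mathbf 1\|^2\le C\ell$ and*

$$\Big\|\sum_ia_i(1-\beta_i)Z_i\Big\|\le CR\,(\ell+\|\beta\|_1)\quad\text{for all }\beta\in[0,1]^m. \tag{6}$$

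### Proof of Theorem 1

We construct a strategy for the first player on the uncorrupted sample. So that it also serves for Theorem 2, fix $q$ with $M_q<\infty$; here $q=2$ suffices. If $q=\infty$, omit the two uses of Lemma 1 that involve $q$. Variables that vanish almost surely are skipped.

*Step 1: rows.* Let $Z_i=h_2(X_i,\cdot)$. These are centered vectors in the closure of the range of the Hilbert–Schmidt operator $T$, which is separable. They satisfy $\mathbb E\|Z_i\|^2=\sigma_2^2$ and $\langle f,Z_i\rangle=Tf(X_i)$. Put

$$R=\sqrt m\,\sigma_2/\ell+2\rho(\varepsilon)/\varepsilon.$$

The first condition in (5) is clear. For the second, let $\|f\|\le1$ and $p=F\{Tf>R\}$. If $p>\varepsilon$, the function $w=(\varepsilon/p)\mathbb I\{Tf>R\}$ gives $\rho(\varepsilon)\ge\langle Tw,f\rangle>R\varepsilon\ge2\rho(\varepsilon)$, which is impossible. So $p\le\varepsilon$, and $w=\mathbb I\{Tf>R\}$ gives $\mathbb E(Tf-R)_+\le\rho(\varepsilon)$. The same holds for $-f$, proving (5).

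Apply Lemma 3 to the $Z_i$ and Lemma 2 to $h_1(X_i)/\sigma_1$. Apply Lemma 1 to each of $\|Z_i\|^2$, $h_1(X_i)^2$ and $\int|h_2(X_i,y)|^qF(dy)$. Let $I$ be the intersection of the five large sets, and let $a$ be the vector that Lemma 3 provides for $I$. This step fails with probability at most $9e^{-\ell}$.

*Step 2: columns.* Fix $X_1,\dots,X_m$ for which Step 1 succeeds. The vectors $\xi_j=(h_2(X_i,Y_j))_{i\in I}$ are i.i.d. and centered. Their covariance $G$ is the Gram matrix of $(Z_i)_{i\in I}$, so $\operatorname{tr}G\le3m\sigma_2^2$. With $\gamma=3m\sigma_2^2/\ell$, the vectors $\zeta_j=(G+\gamma\,\mathrm{Id})^{-1/2}\xi_j$ satisfy the hypotheses of Lemma 2.

Apply Lemma 2 to each of $\zeta_j$, $h_1(Y_j)/\sigma_1$ and $\langle a,\xi_j\rangle/\|\sum_ia_iZ_i\|$. Apply Lemma 1 to $h_1(Y_j)^2$ and to $\sum_{i\in I}|h_2(X_i,Y_j)|^q$. Let $J$ be the intersection of the five large sets and $b$ its indicator vector. This step fails with probability at most $11e^{-\ell}$.

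Nothing so far depends on $k$. We can therefore fix $C_0\ge2$ so that $(a,b)\in\mathcal T_{k/2}\times\mathcal D_{k/2}$.

*Step 3: the payoff.* Let $(a',b')\in\mathcal T_{2k}\times\mathcal D_{2k}$, and put $u=a\circ b'$ and $v=b\circ a'$. These vectors are supported in $I$ and $J$ respectively. Both lie within $3\sqrt k$ of $\mathbf 1$, so their sums lie in $[m/2,2m]$. By Lemma 2,

$$\Big|\sum_iu_ih_1(X_i)\Big|+\Big|\sum_jv_jh_1(Y_j)\Big|\le C\sigma_1\sqrt{m\ell}.$$

Write $u=a-x$ with $x=a\circ(\mathbf 1-b')$, so that $\|x\|^2\le8k$. Using (6) with $\beta=0$ and with $\beta=\mathbf 1-b'$, both $\|\sum_ia_iZ_i\|$ and $\|\sum_ix_iZ_i\|$ are at most $CR\ell$. Since $R\ell\ge\sqrt m\,\sigma_2$,

$$x^\top(G+\gamma\,\mathrm{Id})x=\Big\|\sum_ix_iZ_i\Big\|^2+\gamma\|x\|^2\le CR^2\ell^2.$$

Step 2 now gives

$$\Big|\sum_{i,j}u_iv_jh_2(X_i,Y_j)\Big|\le\Big|\sum_jv_j\langle a,\xi_j\rangle\Big|+\big\|(G+\gamma\,\mathrm{Id})^{1/2}x\big\|\,\Big\|\sum_jv_j\zeta_j\Big\|\le CR\ell\sqrt{m\ell}.$$

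As $R\ell=\sqrt m\,\sigma_2+2m\rho(\varepsilon)$, we obtain, for all such $(a',b')$ at once,

$$|U(a\circ b',b\circ a')-\theta|\le r:=C\Big(\sigma_1\sqrt\varepsilon+\sigma_2\frac{\sqrt\ell}m+\sqrt\varepsilon\,\rho(\varepsilon)\Big). \tag{7}$$

The existence of such a pair $(a,b)$ is a measurable event by compactness, so no measurable selection is needed in the conditioning.

*Step 4: conclusion.* Let $o$ and $o'$ indicate the uncorrupted rows and columns. Since $L\le k/2$, the pair $(a\circ o,b\circ o')$ is admissible. Against any admissible $(a',b')$, its payoff involves only uncorrupted observations and equals $U(a\circ(o\circ b'),b\circ(o'\circ a'))$. As $(o'\circ a',o\circ b')\in\mathcal T_{2k}\times\mathcal D_{2k}$, (7) yields $\hat\theta\ge\theta-r$.

Exchanging rows and columns gives a strategy for the second player whose payoff is at most $\theta+r$ against every admissible pair. Hence $\hat\theta\le\theta+r$. The total failure probability is at most $40e^{-\ell}\le\delta$. ∎

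### Proof of Theorem 2

Every $A\in\mathcal A$ satisfies

$$\sum_{i,j}|1-A_{ij}|\le m\sqrt{mk}+mk+\sqrt m\,k^{3/2}\le3m^2\sqrt{k/m}\le m^2/4.$$

Since $st\ge1-|1-s|-|1-t|$ for $s,t\ge0$, every denominator in the definition of $\tilde\theta$ is at least $m^2/2$.

Choose $q$ attaining the infimum up to a factor of two, and let the first player use $A=(a\circ o)(b\circ o')^\top$. Any reply has the form $A'_{ji}=a'_j-\beta_i+\Gamma_{ji}$. With $b'=\mathbf 1-\beta$, this reads

$$A'_{ji}=b'_ia'_j+\Delta_{ij},\qquad\Delta_{ij}=\Gamma_{ji}-\beta_i(1-a'_j),\qquad\|\Delta_{i\cdot}\|\le2\sqrt k\,\beta_i.$$

Consider the centered numerator $\sum_{i,j}A_{ij}A'_{ji}(h(X_i,Y_j)-\theta)$. By (7), the product part contributes at most $4m^2r$ in absolute value. By the Cauchy–Schwarz inequality in $j$, the part involving $\Delta$ contributes at most

$$4\sqrt k\sum_{i\in I}\beta_i\Big[\sqrt m\,|h_1(X_i)|+\Big(\sum_{j\in J}h_1(Y_j)^2\Big)^{1/2}+\Big(\sum_{j\in J}h_2(X_i,Y_j)^2\Big)^{1/2}\Big]. \tag{8}$$

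By Lemma 1, the sums of $h_1^2$ over $I$ and over $J$ are at most $3m\sigma_1^2$, and the sum of $|h_2|^q$ over $I\times J$ is at most $9m^2M_q^q$. Since $\beta\in[0,1]^m$ and $\|\beta\|_1\le k$, Hölder's inequality bounds (8) by

$$C\big(km\,\sigma_1+k^{3/2-1/q}m^{1/2+1/q}M_q\big).$$

For $q=\infty$ the same bound follows from $|h_2|\le M_\infty$. Dividing by $m^2/2$ and using (4) gives the lower bound on $\tilde\theta$. The upper bound is symmetric.

For the computation, let

$$\Phi(t)=\max_{A\in\mathcal A}\min_{A'\in\mathcal A}\sum_{i,j}A_{ij}A'_{ji}\,(h(X_i,Y_j)-t).$$

Then $\Phi(t)$ has the sign of $\tilde\theta-t$, and $|\Phi(t)|\ge m^2|\tilde\theta-t|/2$. Bisection on approximate values of $\Phi$ therefore locates $\tilde\theta$. The inner problem is linear and the outer one is concave. In the variables $(a,\beta,\Gamma)$, their domain is given by $O(m^2)$ linear and second-order cone constraints. It has polynomial diameter and contains a ball of inverse polynomial radius around $(\mathbf 1,k\mathbf 1/(2m),0)$. The ellipsoid method (Grötschel et al., 1988) thus approximates $\Phi(t)$ in polynomial time. ∎

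### Proof of Theorem 3

Write $\operatorname{aff}(P,Q)=\int\sqrt{dP\,dQ}$. By Le Cam's inequality, the two error probabilities of any test between $P$ and $Q$ sum to at least $\operatorname{aff}(P,Q)^2/2$. If two laws of the sample have squared affinity at least $\sqrt\delta$, this sum exceeds $2\delta$. Under one of them, any estimator then errs by at least half the parameter gap with probability greater than $\delta$.

Let $P_\mu$ be the law of a sign with mean $\mu$. Then

$$\operatorname{aff}(P_0,P_\mu)^2=\tfrac12\big(1+\sqrt{1-\mu^2}\big)\ge1-\mu^2/2\ge e^{-\mu^2}. \tag{9}$$

It suffices to obtain each of the three terms separately.

*First term.* Take $h(x,y)=s_1(x+y)$ and the laws $P_0,P_\mu$ with $\mu^2=L/(2n)$. Then $h_2=0$, $\sigma_1\le s_1$, and the gap is $2s_1\mu$.

*Second term.* On $\{1,\dots,N\}\times\{-1,1\}^N$, let $h((i,s),(j,t))=s_jt_i\,\mathbb I\{i\ne j\}$. Under any law, $|h_2|\le4$. For a sign matrix $S$ with unit diagonal, let $F_S$ be uniform on the $N$ points $(i,S_{i\cdot})$.

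Let the prior $\pi_\mu$ make the pairs $(S_{ij},S_{ji})$, $i<j$, independent, with uniform marginals and $\mathbb E[S_{ij}S_{ji}]=\mu$. By Chebyshev's inequality, $\theta(F_S)\to\mu$ and $\sigma_1(F_S)\to0$ in probability as $N\to\infty$.

Compare $\pi_0$ with $\pi_\mu$ for $\mu=\sqrt L/n$. Given the sampled indices, the two mixture laws differ only through at most $n^2/2$ independent products $S_{ij}S_{ji}$. By (9), their squared affinity is at least $e^{-\mu^2n^2/2}=\sqrt\delta$.

Suppose an estimator had error below $\mu/4$ with probability at least $1-\delta$ whenever $\sigma_1(F_S)\le4s_1/s_2$. Comparing it with $\mu/2$ would give a test with total error $2\delta+o(1)$, uniformly over such estimators. This is impossible for large $N$. Multiplying $h$ by $s_2/4$ gives the second term.

*Third term.* Let $\eta=L/(6n)$. On $\{-1,1,\star\}$, define a symmetric kernel by

$$g(x,y)=xy,\qquad g(x,\star)=(1-\eta)(1-x/\sqrt\eta),\qquad g(\star,\star)=1-\eta,$$

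for $x,y\in\{-1,1\}$. Let $F_0=P_0$, and let $F_1$ give mass $\eta$ to $\star$ and mass $1-\eta$ to $P_{\sqrt\eta}$. Under $F_0$, the kernel is degenerate with $\theta=0$ and $M_q=1$. Under $F_1$,

$$\mathbb E\,g(x,X_1)=(1-\eta)\sqrt\eta\,x+\eta(1-\eta)(1-x/\sqrt\eta)=\eta(1-\eta)=\mathbb E\,g(\star,X_1).$$

So $g$ is again degenerate, now with $\theta=\eta(1-\eta)$. We have $|g|\le1$ except on an event of probability at most $2\eta$, where $|g|\le2/\sqrt\eta$. Under both laws, therefore,

$$\sigma_1=0,\qquad\sigma_2\le5,\qquad M_q\le5\eta^{1/q-1/2}. \tag{10}$$

By (9), $\operatorname{aff}(F_0,F_1)^2\ge(1-\eta)(1-\eta/2)\ge e^{-3\eta}$, and $e^{-3n\eta}=\sqrt\delta$. The kernel $h=\frac15\min\{s_2,M\eta^{1/2-1/q}\}\,g$ gives the third term. ∎

### Proof of Corollary 1

The upper bound follows from Theorem 2, since $\sqrt{\operatorname{Var}(U_n)}\ge\sigma_2/n$. The first example above gives $C^*\ge c$.

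Next, append an independent uniform sign $s$ to each observation of the third example, and take

$$h((x,s),(y,s'))=ss'+t\,g(x,y),\qquad t=\tfrac15\min\{1,(\kappa-1)\eta^{1/2-1/q}\}.$$

By (10), both laws have $\sigma_1=0$, $1\le\sigma_2^2\le2$ and $M_q\le\kappa\le\kappa\sigma_2$. The affinity is unchanged, the gap is $t\eta(1-\eta)$, and $\operatorname{Var}(U_n)\le8/n^2$. Hence $C^*\ge ct\sqrt L$. ∎

### Proof of Proposition 1

Let $\alpha^2=L/(4n)$ and $h(x,y,z)=xyz-\alpha^2(x+y+z)$. Under $P_\mu$ with $\mu=\pm\alpha$, write $\bar x=x-\mu$. Expanding gives

$$h=-2\mu^3+\mu(\bar x\bar y+\bar x\bar z+\bar y\bar z)+\bar x\bar y\bar z.$$

As $\alpha\le1/2$, we have $\|\bar x\|_\infty\le\sqrt3\,\|\bar x\|_{L_2}$, which proves the claim about the components. Moreover,

$$\operatorname{Var}(U_n)\le9\alpha^2\binom n2^{-1}+\binom n3^{-1}\le CL/n^3.$$

The gap is $4\alpha^3\asymp(L/n)^{3/2}$. The squared affinity of the samples is $(1-\alpha^2)^n\ge\sqrt\delta$, so Le Cam's inequality applies. ∎

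### Proof of Proposition 2

A block with sum $S$ has $U$-statistic $(S^2-B)/(B(B-1))$. By the central limit theorem, $\mathbb P\{S^2\le2B/3\}\ge0.57$ for $B\ge B_0$. The proportion of such blocks has mean at least $0.57$, so it exceeds $1/2$ with probability at least $0.14$. On that event the median is at most $-1/(3B)$. This settles the case $B\le400n/L$.

Otherwise let $\mu^2=L/(2n)$, so that $B\mu^2\ge200$. Under $P_\mu$, each block statistic has mean $\mu^2$ and variance at most $4\mu^2/B+4/B^2$. It therefore falls below $\mu^2/2$ with probability at most $1/8$. By Markov's inequality, the median is at least $\mu^2/2$ with probability at least $3/4$. By the Cauchy–Schwarz inequality, this event has probability at least $\frac9{16}(1+\mu^2)^{-n}\ge\frac9{16}\sqrt\delta>\delta$ under $P_0$. ∎

## Appendix A. Technical Details

Lemma 2 is a variant of the stability bounds of Diakonikolas et al. (2020). Lemma 4 below is a standard localization argument. Lemma 5 adapts the argument behind Nikishin's (1970) factorization theorem, and Steinhardt et al. (2018) prove a related pruning result.

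Throughout, $f$ ranges over the unit ball and $f_i=\langle f,Z_i\rangle$.

### A.1. Proof of Lemma 1

Assume $\mu>0$ and put $V_i=\min\{\varepsilon W_i/\mu,1\}$. Then $\mathbb Ee^{V_i}\le1+(e-1)\varepsilon$, so $\mathbb P\{\sum_iV_i>3\ell\}\le e^{(e-4)\ell}\le e^{-\ell}$. Outside this event, take $I=\{i:V_i<1\}$. ∎

### A.2. Relative Deviations and Pruning

**Lemma 4.** *Suppose that $\mathbb E\|Z\|^2\le\ell^2/m$. Let $\chi:\mathbb R\to[-4,4]$ be $4$-Lipschitz with $\chi(0)=0$. With probability at least $1-e^{-\ell}$, for all $f$,*

$$\Big|\sum_i\chi(f_i)-m\,\mathbb E\chi(f_1)\Big|\le C\Big(\ell+\sqrt{\ell m\,\mathbb E[\chi(f_1)^2]}\Big).$$

*Proof.* We use Talagrand's inequality (see Bousquet, 2002). For a countable class with $|g|\le b$ and $m\,\mathbb Eg^2\le v$, it states that $S=\sup_g|\sum_i(g(Z_i)-\mathbb Eg)|$ is at most $C(\mathbb ES+\sqrt{v\ell}+b\ell)$ with probability at least $1-e^{-\ell}$.

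Apply it to $g_f=\chi(\langle f,\cdot\rangle)/t_f$, where $t_f=\max\{1,(m\,\mathbb E[\chi(f_1)^2]/\ell)^{1/2}\}$. By continuity, a countable dense set of $f$ suffices. We may take $b=4$ and $v=\ell$. Since $t_f\ge1$, the supremum is at most its unnormalized version. Symmetrization and contraction then give $\mathbb ES\le16(m\,\mathbb E\|Z\|^2)^{1/2}\le16\ell$. Hence $S\le C\ell$, and multiplying by $t_f$ proves the claim. ∎

**Lemma 5.** *Let $Z_1,\dots,Z_m$ be fixed vectors and $N\ge1$ an integer such that $\#\{i:|f_i|\ge2\}\le N$ for all $f$. Then there is a set $I_0$ with $\#I_0^c\le4N$ such that $\sum_{i\in I_0}(|f_i|-2)_+\le32N$ for all $f$.*

*Proof.* Call a set $E$ with $1\le\#E\le N$ *heavy* if some $f^E$ in the unit ball satisfies $|f^E_i|\ge16\sqrt{N/\#E}$ for all $i\in E$. Take a maximal family of disjoint heavy sets.

Suppose it covers at least $4N$ indices, and keep a subfamily covering between $4N$ and $5N$. With independent uniform signs $s_E$, set

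$$\psi=\sum_Es_E\sqrt{\#E/(4N)}\,f^E.$$

Then $\mathbb E\|\psi\|^2\le2$, so $\mathbb P\{\|\psi\|>4\}\le1/8$. For $i\in E$, flipping $s_E$ changes $\langle\psi,Z_i\rangle$ by at least $16$, so $\mathbb P\{|\langle\psi,Z_i\rangle|\ge8\}\ge1/2$. Some choice of signs therefore has $\|\psi\|\le4$ and at least $\frac38\cdot4N>N$ indices with $|\langle\psi,Z_i\rangle|\ge8$. This contradicts the hypothesis for $f=\psi/4$.

Let $I_0$ be the set of uncovered indices. It contains no heavy set. Hence, for $t\le N$, the $t$-th largest value of $|f_i|$ on $I_0$ is below $16\sqrt{N/t}$. Only the $N$ largest values can exceed $2$, and their sum is at most $32N$. ∎

### A.3. Proofs of Lemmas 2 and 3

Assume (5). Let $\varphi$ be the projection onto $[-2R,2R]$, and put $V_f^2=\sum_{i\le m}\varphi(f_i)^2$. We first show that, with probability at least $1-3e^{-\ell}$, some large set $I_0$ satisfies, for all $f$,

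$$\sum_{i\in I_0}|f_i-\varphi(f_i)|\le CR\ell, \tag{11}$$

$$\Big|\sum_{i\le m}\varphi(f_i)\Big|\le C\big(R\ell+\sqrt\ell\,V_f\big), \tag{12}$$

$$V_f^2\le C\big(m\,\mathbb E[f_1^2]+R^2\ell\big). \tag{13}$$

Rescale so that $R=1$, and apply Lemma 4 three times.

- For $\chi(x)=\min\{(|x|-1)_+,1\}$, (5) gives $\mathbb E\chi^2\le\mathbb E\chi\le\varepsilon$. So at most $C\ell$ of the $|f_i|$ reach $2$. Lemma 5 gives (11) and fixes $C_1$.
- For $\chi=\varphi^2$, put $v_f=m\,\mathbb E[\varphi(f_1)^2]$. Then $|V_f^2-v_f|\le C(\ell+\sqrt{\ell v_f})\le v_f/2+C\ell$. This gives (13), and also $v_f\le2V_f^2+C\ell$.
- For $\chi=\varphi$, centering and (5) give $m|\mathbb E\varphi(f_1)|\le\ell$. Together with the last bound on $v_f$, this gives (12).

*Proof of Lemma 2.* Take $R=\varepsilon^{-1/2}$. Since $(|x|-R)_+\le x^2/R$, condition (5) holds. We have $R\ell=\sqrt{m\ell}$, and (13) gives $V_f\le C\sqrt m$. For $w$ supported in $I_0$, write

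$$\sum_iw_if_i=\sum_i\varphi(f_i)+\sum_i(w_i-1)\varphi(f_i)+\sum_{i\in I_0}w_i\big(f_i-\varphi(f_i)\big).$$

Bound the three sums by (12), the Cauchy–Schwarz inequality and (11) respectively, and take the supremum over $f$. ∎

*Proof of Lemma 3.* Put $W_f^2=\sum_{i\in I}\varphi(f_i)^2$. Since $\#I^c\le5C_1\ell$ and $|\varphi|\le2R$, we have $V_f\le W_f+CR\sqrt\ell$. By (11) and (12), there is a universal $D$ such that

$$\sum_{i\in I}f_i\le D\big(R\ell+\sqrt\ell\,W_f\big)\quad\text{for all }f.$$

Let $\mathcal K=\{\alpha\in[-1,1]^I:\|\alpha\|\le D\sqrt\ell\}$. Given $f$, take $\alpha_i=t\varphi(f_i)$ with $t=\min\{1/(2R),D\sqrt\ell/W_f\}$. Then $\alpha\in\mathcal K$ and

$$\sum_{i\in I}\alpha_if_i\ge tW_f^2\ge D\sqrt\ell\,W_f-D^2R\ell/2.$$

The terms in $W_f$ cancel, leaving

$$\max_f\ \min_{\alpha\in\mathcal K}\ \sum_{i\in I}(1-\alpha_i)f_i\le(D+D^2/2)R\ell.$$

We may restrict $f$ to the span of $Z_1,\dots,Z_m$. The minimax theorem then provides a single $\alpha\in\mathcal K$ with $\|\sum_{i\in I}(1-\alpha_i)Z_i\|\le CR\ell$.

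Set $a_i=1-\alpha_i$ on $I$ and $a_i=0$ elsewhere, so that $\|a-\mathbf 1\|^2\le(D^2+5C_1)\ell$. Finally, (11) gives $|\sum_ia_i\beta_if_i|\le4R\|\beta\|_1+CR\ell$ for every $f$ and every $\beta\in[0,1]^m$. This proves (6). ∎
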